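# Polynomial-Time Inductive Inference of Logic Programs for Regular Transductions of Bounded Width and Copying

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Shapiro's Model Inference System (MIS) [16] infers logic programs from facts and queries. It must be told every auxiliary predicate, and it must be able to ask about each of them. This is the problem of *theoretical terms*. Sakakibara [14] solved it for linear monadic logic programs. Their denotations are rational tree languages, and he inferred them by extending Angluin's method [2], using only examples and membership queries about the calling predicate P. Such programs, however, only recognize their input. They cannot append, reverse or flatten it.

We keep these two oracles and infer programs P(x,y) that compute a string y from a tree x. Fix numbers r and k, and let the function symbols have rank at most k. Suppose that P can be defined by a frontier-to-root deterministic program with n predicates and clauses, in which

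- each predicate has at most r string arguments, and
- each computed string uses the strings of any one subtree at most r times in all.

Given r and k, our algorithm identifies P in the limit. It receives O(n²) positive counter-examples, and its total revision time is polynomial in n and the size of the largest counter-example. Its conjectures are linear programs, in general nondeterministic, whose predicates it invents. As r varies, the class contains all regular string functions, that is, those of deterministic two-way transducers. It also contains all total tree-to-string functions definable in monadic second-order logic (MSO).

Inference of transducers has mostly rested on canonical forms, as for subsequential functions [17], top-down tree transducers [11] and rational functions [4]. Bojańczyk [5] infers all regular string functions in polynomial time, but his teacher must supply each requested output and tell which input position produced each output letter. With a teacher who supplies outputs, one can also code them as numbers and infer a multiplicity automaton [12]. The result is then an arithmetic device rather than a transducer. Our oracle answers only yes or no, and reveals nothing about how an output was assembled. We know of no earlier polynomial-time algorithm for these transductions in this setting.

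Following distributional learning [18, 19], we name a predicate by a few of its instances, and we remove wrong clauses by a form of Shapiro's contradiction backtracing. The difficulty is to obtain suitable instances, since the counter-examples need never contain them. We prove that they can be assembled from a *constant* number of pieces of the counter-examples. The proof rests on a replacement lemma for word equations.

## 2. Tree transducer and linear translation program

Let Γ be a finite ranked alphabet with ranks at most k, where k ≥ 1, and let Σ be a finite alphabet. We write $\Gamma^T$ for the set of trees and $\Gamma_\$^T$ for the set of trees with exactly one hole \$. Filling the hole of C with s gives C·s. The subtree of t at a node ν is t|ν. If μ is a proper descendant of ν, the *segment* t[ν,μ] is t|ν with the subtree at μ replaced by \$. Its nodes are those of t|ν outside t|μ.

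A word over Σ and variables has a unique form $w_0z_{i_1}w_1\cdots z_{i_l}w_l$ with all $w_j\in\Sigma^*$. We call the $w_j$, which may be empty, its *constants*. Erasing the constants gives its *skeleton*. These terms apply to tuples componentwise, and square brackets denote substitution. For a tuple γ and a sequence σ of indices, $\gamma_\sigma=(\gamma_{\sigma(1)},\gamma_{\sigma(2)},\dots)$.

**Definition** A *translation program* has a calling predicate P, with one tree argument and one string argument. Each other predicate R has one tree argument and d(R) ≥ 0 string arguments. The clauses have the forms

$$R(f(x_1,\dots,x_j),\alpha_1,\dots,\alpha_{d(R)})\leftarrow R_1(x_1,\bar y_1),\dots,R_j(x_j,\bar y_j),\tag{1}$$

$$P(x,y_i)\leftarrow R(x,y_1,\dots,y_{d(R)}).\tag{2}$$

The variables of a body are distinct, and each $\alpha_i$ is a word over Σ and the string variables of the body. The *denotation* is the set of pairs (t,w) such that P(t,w) holds in the least model over trees and strings. The *width* is the largest d(R). The program is *linear* if, in every clause, each string variable of the body occurs exactly once in the head.

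A linear translation program becomes a pure logic program when its strings are written as difference lists.

**Definition** A translation program is *deterministic* if it has at most one clause (1) for each $(f,R_1,\dots,R_j)$. For each tree s, at most one atom $q(s,\bar u)$ with q ≠ P is then true. We call q the *state* of s and put $\mathrm{val}(s)=\bar u$.

For $C\in\Gamma_\$^T$, run the clauses on C, starting at the hole with a predicate q and variables $z_1,\dots,z_{d(q)}$. Either the run fails, or it reaches a predicate q′ with a tuple $C^q$ of words. In the second case, for every s of state q, the tree C·s has state q′ and value $C^q[\mathrm{val}(s)]$. The program is *r-bounded* if it is deterministic, its width is at most r, and every component of every $C^q$ has at most r variable occurrences.

For example, the following 3-bounded program outputs the leaves of a binary tree from left to right and then from right to left. There is one unit clause for each leaf symbol a.

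$$Q(a,\;a,\;a,\;aa)\leftarrow$$
$$Q(f(x,x'),\;y_1y_1',\;y_2'y_2,\;y_1y_1'y_2'y_2)\leftarrow Q(x,y_1,y_2,y_3),\,Q(x',y_1',y_2',y_3')$$
$$P(x,y_3)\leftarrow Q(x,y_1,y_2,y_3)$$

The extent of the class follows from known results. We regard an input word as a unary tree.

**Proposition 1** Each of the following is the denotation of an r-bounded program for some r:

(a) a rational tree language paired with the empty string, with r = 1;

(b) the function of a deterministic copyless streaming string transducer with v registers, with r = v+1 (by [1, 6] these are exactly the regular string functions);

(c) a finite-valued relation defined by a nondeterministic copyless streaming string transducer;

(d) a total MSO-definable function from trees to strings.

*Proof.* For (a), take the states of a deterministic tree automaton as predicates. For (b), take the states as predicates and the registers as arguments, and add one argument for the output.

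By [8, Theorem 1.2], a relation in (c) is a finite union of functions in (b). Complete their transducers with sink states and run them in parallel.

By [7], a function in (d) is computed by a deterministic top-down tree-to-string transducer with regular look-ahead that processes each subtree a bounded number of times. Take its reachable look-ahead states as predicates. The arguments of a predicate are the outputs of those transducer states that can be called on a subtree with that look-ahead state. ∎

## 3. Replacement lemma for word equations

We use the classical coding of strings by matrices; see [15] for its use with transducers. Number the letters 1,…,|Σ| and put

$$M(a)=\begin{pmatrix}|\Sigma|+1&0\\ a&1\end{pmatrix}.$$

This extends to a homomorphism from Σ* to the invertible rational matrices. It is injective, because the lower left entry of M(w) is w read in base |Σ|+1. Let ‖A‖² be the sum of the squares of the entries of A. Then

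$$u_0\in\{u_1,\dots,u_J\}\iff\prod_{j=1}^{J}\|M(u_0)-M(u_j)\|^2=0.\tag{3}$$

For one equation with nested blocks, the next lemma is the principle behind the test sets for context-free languages of Karhumäki, Plandowski and Rytter [10]. Such test sets were applied to one-state sequential transducers in [13]. A related phenomenon in free groups appears in picture-hanging puzzles [9]. We need arbitrary interleavings of blocks, and disjunctions of equations.

**Lemma 2** For each ρ ≥ 1 there is a computable h = h(ρ) with the following property. Let $U_0,\dots,U_J$, with J ≤ ρ, be words over Σ and variables. Let the variables be divided into h blocks, each block having at most ρ occurrences in total. Give each variable two values in Σ*, numbered 0 and 1.

For $\varepsilon\in\{0,1\}^h$, obtain $U_j(\varepsilon)$ by giving all variables of each block b their values numbered $\varepsilon_b$. Call ε *good* if $U_0(\varepsilon)=U_j(\varepsilon)$ for some j ≥ 1. If every ε ≠ (1,…,1) is good, then (1,…,1) is good.

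*Proof.* Put $g=\binom{6\rho^2}{2\rho^2}+1$, so that g ≥ 3.

*Step 1: arranging the blocks.* Treat each occurrence as a separate variable. Append variables with empty values so that each block has exactly ρ. In $U_0\#U_1\#\cdots\#U_J$, let $x_{b,1}<\dots<x_{b,\rho}$ be the positions of the variables of block b.

Colour a pair b < b′ by the relative order of the variables of b, the variables of b′ and the separators. There are at most $3^{3\rho}$ colours. By Ramsey's theorem, if h is large enough, some g blocks have all their pairs of one colour. Give the other blocks their values numbered 1, and renumber the chosen blocks 1,…,g in order.

For b < b′, the comparison of $x_{b,i}$ with $x_{b',i'}$ now depends only on i and i′. In particular, each sequence $x_{1,i},\dots,x_{g,i}$ is monotone. Since g ≥ 3, it also lies within a single $U_j$.

Call i and i+1 *linked* if $x_{b,i+1}<x_{b',i}$ for some b and b′. If this happens with b < b′, then

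$$x_{b,i}<x_{b,i+1}<x_{b',i}<x_{b',i+1}\qquad\text{for all } b<b'.$$

Both sequences then increase and lie in the same $U_j$. If it happens with b > b′, the symmetric statement holds and both decrease.

Divide 1,…,ρ into maximal runs of linked indices. All positions of one run precede all positions of the next. In an increasing run with first index i, every index l satisfies $x_{b,l}<x_{b',i}$ for all b < b′. This is clear for l = i, and it passes from l to l+1 because $x_{1,l+1}<x_{2,l}<x_{3,i}$. So the variables of the run appear block by block, in the order 1,…,g. In a decreasing run they appear in the order g,…,1.

Thus each $U_j$ is a product of fixed strings and *tracks*. A track has the form $T_1\cdots T_g$ or $T_g\cdots T_1$, where $T_b$ contains variables of block b only. There are p ≤ ρ tracks in all.

*Step 2: making the value 0 act as the identity.* Consider a track $T_1\cdots T_g$, and let $A_b(0),A_b(1)$ be the matrices of the two values of $T_b$. Put

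$$Q_0=I,\qquad Q_b=A_1(0)\cdots A_b(0),\qquad G_b=Q_{b-1}A_b(1)Q_b^{-1}.$$

Since $Q_{b-1}A_b(0)Q_b^{-1}=I$, the matrix of the track is $G_1^{\varepsilon_1}\cdots G_g^{\varepsilon_g}Q_g$. For a track $T_g\cdots T_1$, do the same with the transposed matrices.

Let $H_b$ be the block diagonal 2p × 2p matrix formed from the $G_b$ of all tracks, and put $H(\varepsilon)=H_1^{\varepsilon_1}\cdots H_g^{\varepsilon_g}$. Each entry of $M(U_j(\varepsilon))$ is a fixed polynomial of degree at most ρ in the entries of H(ε). By (3), there is a polynomial Φ of degree at most 2ρ² such that ε is good iff Φ(H(ε)) = 0.

*Step 3: counting dimensions.* The polynomials of degree at most 2ρ² in the entries of a 2p × 2p matrix form a space of dimension less than g. Let $V_b$ be the subspace of those that vanish at $H_1^{\varepsilon_1}\cdots H_b^{\varepsilon_b}$ for all $\varepsilon_1,\dots,\varepsilon_b$. Then $V_0\supseteq V_1\supseteq\dots\supseteq V_g$, so $V_{b-1}=V_b$ for some b.

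The polynomial $\Psi(Z)=\Phi(ZH_{b+1}\cdots H_g)$ belongs to $V_{b-1}$, because every ε with $\varepsilon_b=0$ is good. Hence it belongs to $V_b$, and $\Phi(H_1\cdots H_g)=0$. ∎

## 4. Predicate characterization matrix

From now on, D is the denotation of an unknown r-bounded program T, where r ≥ 1, and n is the number of predicates of T plus the number of its clauses. The size of a pair (t,w) is |t|+|w|. We use the following constants, which depend only on r and k:

$$\kappa=\binom{2r^2+4r}{4r},\qquad h=h\big(r^2(r+1)^2\big),\qquad c_0=\sum_{l=0}^{2h-1}k^l,\qquad c=\max\{\kappa,\;c_0(k+1)r\}.$$

**Definition** An *item* of dimension d ≤ r is a tuple $v=(s,u_1,\dots,u_d)$ of one tree and d strings. A *test* of dimension d is a pair e = (C,β), where $C\in\Gamma_\$^T$ and β is a word over Σ and $y_1,\dots,y_d$ containing each $y_i$ exactly once. The test *accepts* v if $(C\cdot s,\beta[\bar u])\in D$, and otherwise *rejects* it. For a set K of items of one dimension, $K^\perp$ is the set of all tests that accept every item of K.

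Let X be a finite subset of D. An *X-piece* is a symbol or a segment of a tree in X. An *X-factor* is a factor of a string in X. The set S(X) consists of all items whose tree is assembled from at most c X-pieces and whose strings are each a concatenation of at most c X-factors. For every nonempty set K ⊆ S(X) of at most c items of one dimension d, we invent a predicate $R_K$ with d string arguments.

A *candidate* is a linear clause (1) on these predicates whose function symbol is an X-piece and whose constants are X-factors. Its head defines an operation φ on items, and we abbreviate the clause as

$$R_K\leftarrow\varphi(R_{K_1},\dots,R_{K_j}).$$

A test *refutes* the candidate if it belongs to $K^\perp$ and rejects some item of $\varphi(K_1\times\dots\times K_j)$. A candidate that no test refutes is *valid*.

Let E be a finite set of tests containing $(\$,y_1)$. The *predicate characterization matrix* of (X,E) has a column for each test in E. It has a row for each item of S(X), and for each item of $\varphi(K_1\times\dots\times K_j)$ for every candidate. Where the dimensions agree, the entry records acceptance. The *constructed program* LP(X,E) consists of

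- all candidates that no test in E refutes, and
- the clauses $P(x,y)\leftarrow R_K(x,y)$ for all K of dimension 1 with K ⊆ D.

This program is linear, has width at most r, and can be read from the matrix.

We first express acceptance by word equations. Let q be a predicate of T other than P, and let σ be a sequence of at most r indices from 1,…,d(q). For a tree s of state q, define the item $s^\sigma=(s,\mathrm{val}(s)_\sigma)$. We use the same notation for sets of trees.

Given a test e = (C,β) of dimension |σ|, put $W_0=\beta[\bar z_\sigma]$. Let $W_1,\dots,W_J$ be the components of $C^q$ that the clauses (2) of T select as outputs, with J = 0 if the run on C fails. Then J ≤ r, each $W_j$ has at most r variable occurrences, and for all s of state q,

$$e\text{ accepts }s^\sigma\iff W_0[\mathrm{val}(s)]=W_j[\mathrm{val}(s)]\text{ for some }j\ge1.\tag{4}$$

**Lemma 3** Every nonempty set Y of trees of state q has a nonempty subset $Y_0$ of at most κ trees such that $(Y_0^\sigma)^\perp=(Y^\sigma)^\perp$.

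*Proof.* Associate with s the entries of the matrices of the strings in val(s). There are at most 4r entries. By (3) and (4), acceptance of $s^\sigma$ by a given test is the vanishing of a polynomial of degree at most 2r² at this point. These polynomials form a space of dimension at most κ, and evaluation at the point of s is a linear functional on that space. Choose $Y_0$ so that its functionals are a basis of the span of those of Y. ∎

We next define the information that an example carries. These notions serve only the analysis, and the algorithm never computes them.

**Definition** For each (t,w) ∈ D, fix a clause (2) of T that yields it, and let i be the index that this clause selects. For a node ν of t, write t = C·(t|ν) and let $q_\nu$ be the state of t|ν. The *use sequence* $\sigma_\nu$ lists, from left to right, the indices of the variable occurrences in the i-th component of $C^{q_\nu}$. Its length is at most r.

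The *type of a node* ν consists of $\sigma_\nu$ and the clause of T applied at ν. The *type of a segment* B = t[ν,μ] consists of $q_\nu$, $\sigma_\nu$, $q_\mu$ and the skeleton of the whole tuple $B^{q_\mu}$. We say that X *covers* (t,w) if every type that occurs in (t,w) also occurs in some member of X.

There are at most $(r+1)^r$ use sequences, and at most $(r+1)^{r^2}$ skeletons for a given pair of states. So the number of types is at most

$$N=(r+1)^{r^2+r}\,n^2.$$

Two facts follow by substitution.

**(A)** For a segment B = t[ν,μ], the variable occurrences of $(B^{q_\mu})_{\sigma_\nu}$, read from left to right, have the indices $\sigma_\mu$. Likewise, let ᾱ be the tuple in the head of the clause applied at ν. In $\bar\alpha_{\sigma_\nu}$, the occurrences of variables belonging to a child μ have the indices $\sigma_\mu$.

**(B)** All constants of $(B^{q_\mu})_{\sigma_\nu}$ and of $\bar\alpha_{\sigma_\nu}$ are factors of w.

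**Theorem 4** If X covers (t,w) ∈ D, then LP(X,E) ⊢ P(t,w) for every E.

*Proof.* For each segment type occurring in X, choose one segment in X of that type as its *representative*.

Let ν be a node of t, and let F be a set of segments of t|ν, no two of which share a node. Replacing each segment in F by the representative of its type gives a tree $t_F$, which again has state $q_\nu$. Contracting each segment in F to a unary node gives another tree, the *outline* of F. The *weight* of F is the number of nodes of its outline. Each outline node stands for a segment or a single node of t, and we call the highest node of that part its *top*.

Let $Y_\nu$ be the set of all trees $t_F$, and let $Y'_\nu$ be the set of those with F of weight at most $c_0$. The latter is nonempty. If ν is a leaf, take F empty. Otherwise, one segment from ν to a leaf gives weight 2. In the first two steps we write σ for $\sigma_\nu$.

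*Step 1: a test that accepts all of $(Y'_\nu)^\sigma$ accepts all of $Y_\nu^\sigma$.*

Let e be such a test. We show by induction on the weight of F that e accepts $t_F^\sigma$. Suppose that the weight exceeds $c_0$. Then the outline has a path of 2h+1 nodes starting at its root. Let their tops be $\nu=\nu_0,\nu_1,\dots,\nu_{2h}$, and put

$$B_b=t[\nu_{2b-2},\nu_{2b}]\qquad(1\le b\le h).$$

Each segment in F lies within one $B_b$ or within $t|\nu_{2h}$. Therefore

$$t_F=C_1(1)\cdots C_h(1)\cdot s,$$

where $C_b(1)$ and s arise from $B_b$ and $t|\nu_{2h}$ by the replacements of F. Let $C_b(0)$ be the representative of the type of $B_b$, and put

$$t(\varepsilon)=C_1(\varepsilon_1)\cdots C_h(\varepsilon_h)\cdot s.$$

Each $B_b$ accounts for at least two outline nodes. So for ε ≠ (1,…,1), we have $t(\varepsilon)=t_{F'}$ for some F′ of smaller weight, and e accepts $t(\varepsilon)^\sigma$.

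Both $C_b(0)$ and $C_b(1)$ lead between the same states as $B_b$, and their tuples have the same skeleton as that of $B_b$. For $C_b(0)$ this is the definition of a type. In $C_b(1)$ all replacements preserve states. A replacement on the path to the hole preserves the skeleton, because skeletons compose by substitution. A replacement off that path changes only constants.

We may therefore write the two tuples as a single tuple with a new variable in place of each constant. These new variables form block b, and their values numbered 0 and 1 are the corresponding constants for $C_b(0)$ and $C_b(1)$. Each component contains at most r+1 of them.

Take the words $W_0,\dots,W_J$ of (4). Substitute into them these tuples for b = 1,…,h in turn, and finally val(s). We obtain words $U_0,\dots,U_J$ for which ε is good exactly when e accepts $t(\varepsilon)^\sigma$.

Just before the b-th substitution, each word has at most r² occurrences of variables $z_i$. Indeed, it began with at most r. For b > 1, the preceding substitutions together have the skeleton of the tuple of $t[\nu,\nu_{2b-2}]$, whose components have at most r occurrences each because T is r-bounded. So block b has at most r²(r+1) occurrences in each of at most r+1 words. Lemma 2 applies with ρ = r²(r+1)², and e accepts $t_F^\sigma$.

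*Step 2: $(Y'_\nu)^\sigma\subseteq S(X)$.*

Let F have weight at most $c_0$. Its representatives are X-pieces. So are its remaining symbols, because their node types occur in X. Thus $t_F$ is assembled from at most $c_0$ X-pieces.

Consider one of these pieces, with top ν′, and the strings that $\sigma_{\nu'}$ selects from the value computed there in $t_F$. By (A) and the equality of skeletons, these strings consist of the strings selected at the children of the piece, each used once, and at most (k+1)r constants. The same segment or clause occurs in X with the same use sequence, so by (B) these constants are X-factors. Hence each string of $t_F^\sigma$ is a concatenation of at most $c_0(k+1)r$ X-factors.

*Step 3: a proof from valid clauses.*

By Lemma 3 and Step 1, each node ν has a nonempty set $K_\nu\subseteq(Y'_\nu)^{\sigma_\nu}$ of at most κ items such that

$$K_\nu^\perp=(Y_\nu^{\sigma_\nu})^\perp.\tag{5}$$

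By Step 2, $R_{K_\nu}$ is one of the invented predicates.

Let ν have label f and children $\mu_1,\dots,\mu_j$, and let ᾱ be the tuple in the head of its clause in T. In $\bar\alpha_{\sigma_\nu}$, rename the l-th occurrence of a variable belonging to $\mu_i$ as $y_{i,l}$. By (A), this defines a linear operation $\varphi_\nu$ with

$$\varphi_\nu\big(s_1^{\sigma_{\mu_1}},\dots,s_j^{\sigma_{\mu_j}}\big)=f(s_1,\dots,s_j)^{\sigma_\nu}\tag{6}$$

whenever each $s_i$ has state $q_{\mu_i}$. The type of ν occurs in X, so by (B) the clause

$$R_{K_\nu}\leftarrow\varphi_\nu(R_{K_{\mu_1}},\dots,R_{K_{\mu_j}})$$

is a candidate.

By construction, $f(Y_{\mu_1},\dots,Y_{\mu_j})\subseteq Y_\nu$. So (6) gives $\varphi_\nu(K_{\mu_1}\times\dots\times K_{\mu_j})\subseteq Y_\nu^{\sigma_\nu}$. By (5) the candidate is valid, and it belongs to LP(X,E) for every E.

By (6), these clauses prove $R_{K_\nu}$ of the item $(t|\nu)^{\sigma_\nu}$ at every node, from the leaves upward. At the root this item is (t,w). Every item of the root's set $K_\nu$ belongs to D, by the clause (2) fixed for (t,w). So LP(X,E) also contains $P(x,y)\leftarrow R_{K_\nu}(x,y)$, and it proves P(t,w). ∎

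The set S(X) also contains many useless items, and many candidates are wrong. The next lemma removes a wrong candidate whenever the program proves something false.

**Lemma 5** Suppose that LP(X,E) ⊢ P(t,w) and (t,w) ∉ D. Let m bound the sizes of (t,w) and of the members of X. Using membership queries, one can find a test of size O(m²) that refutes a clause of LP(X,E), in time polynomial in m and the size of that program.

*Proof.* By linearity, every string in a proof of P(t,w) is a factor of w. So a proof can be found in polynomial time by tabulating, for each node and predicate, the derivable tuples of at most r factors of w.

We descend through this proof. At an atom $R_K(v)$ we maintain a test $e\in K^\perp$ that rejects v. At the root, $e=(\$,y_1)$ has this property.

Let the current clause be $R_K\leftarrow\varphi(R_{K_1},\dots,R_{K_j})$, with $v=\varphi(v_1,\dots,v_j)$. Put

$$A_i=\varphi\big(\{v_1\}\times\dots\times\{v_i\}\times K_{i+1}\times\dots\times K_j\big)\qquad(0\le i\le j).$$

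Since $A_j=\{v\}$, there is a least i such that e rejects an item of $A_i$. If i = 0, then e refutes the clause and we stop. This always happens when j = 0.

Otherwise, let $\varphi(v_1,\dots,v_i,v'_{i+1},\dots,v'_j)$ be a rejected item of $A_i$. Compose e with φ, fixing all arguments except the i-th at these values. Since φ is linear, the result is a test e′. It rejects $v_i$, and it belongs to $K_i^\perp$ because e accepts all of $A_{i-1}$. Continue at the i-th child with e′.

There are at most m steps. Each asks at most $(k+1)c^k$ queries. Each enlarges the test by one clause head and at most k items, all of size O(m). ∎

## 5. Inductive inference algorithm for linear translation program

**Input :** The bounds r and k; an oracle EX() that presents the ground atoms P(t,w) with their truth values, in any order in which every atom eventually appears; and an oracle MEMBER(P(t,w)) that tells whether (t,w) ∈ D.

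**Output :** A sequence of linear translation programs of width at most r.

**Procedure :**

```
X := ∅;  E := {($, y1)};  LP := ∅;  Facts := ∅;
loop
    store the next fact from EX() in Facts;
    while LP is wrong about some P(t,w) in Facts do
        if P(t,w) is true
            then put (t,w) into X
            else put the test found by Lemma 5 into E;
        fill in the matrix of (X,E) by calls to MEMBER;
        LP := LP(X,E);
    end;
    output LP;
end.
```

The fact chosen in a pass through the while loop is a *counter-example*, positive if it is true and negative otherwise. The *revision time* is the time spent in the body of that loop. It does not include reading and checking facts, whose number depends on the presentation. Each single check takes polynomial time, by the tabulation in Lemma 5.

**Theorem 6** Fix r and k. Let D be the denotation of an r-bounded program with n predicates and clauses, over function symbols of rank at most k.

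**(Correctness)** The algorithm makes finitely many revisions, and its final conjecture has denotation D.

**(Time complexity)** It receives at most $(r+1)^{r^2+r}n^2$ positive counter-examples, whatever their sizes. At every moment, the total revision time, the number of counter-examples and the number of membership queries are bounded by a polynomial in n and the size m of the largest counter-example so far. The polynomial depends only on r and k.

*Proof.* By Theorem 4, a positive counter-example is not covered by the current X. So it brings a new type into X, and there are at most N positive counter-examples.

The total size of X is therefore less than L = Nm+2. There are O(L²) X-pieces and X-factors, so $|S(X)|\le L^{O(1)}$. Here and below, the constants depend only on r and k. A predicate is given by at most c items. A candidate is given by at most k+1 predicates, a symbol, at most (k+1)r X-factors and one of boundedly many arrangements of variables. Hence there are $L^{O(1)}$ candidates, and they can be listed in time $L^{O(1)}$.

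The sets X and E only grow. Thus a candidate remains a candidate, and once a test in E refutes it, it never returns to the conjecture. By Lemma 5, each negative counter-example removes a candidate that was still present. So the number of negative counter-examples is at most the number of candidates, and |E| is at most one more.

The matrix consequently has $L^{O(1)}$ entries, each requiring one query of size O(m²). Together with Lemma 5, this shows that each of the $L^{O(1)}$ revisions takes time $L^{O(1)}$. This proves the complexity bounds.

After the last positive counter-example, the set of candidates is fixed and finite. So only finitely many negative counter-examples follow, whatever their sizes. The last conjecture agrees with every fact ever presented, and therefore has denotation D. ∎

The proof makes no assumption about how counter-examples are chosen. It therefore also gives the following.

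**Corollary 7** For fixed r and k, the denotations of r-bounded programs are exactly learnable from membership and equivalence queries in time polynomial in n and m. The hypotheses are linear translation programs of width at most r. In particular, this holds for deterministic copyless streaming string transducers with a fixed number of registers.

## 6. Concluding remarks

We compare the algorithm with MIS and with the algorithm of [14].

(1) MIS needs an oracle for every predicate, and it uses existential queries to obtain outputs. Here only ground atoms of P are queried. Backtracing is still possible, because each invented predicate carries the finite set of items that names it.

(2) The algorithm of [14] invents one predicate for each state of a tree automaton. Ours must also discover which intermediate strings a predicate should hold and how they are combined. The rational tree languages are the case of empty outputs.

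(3) When D is a function, the final program computes it in polynomial time. Whether a clause applies does not depend on the strings, so it suffices to keep one derived item for each node and predicate.

(4) As in [14], n measures a deterministic program for the denotation. It cannot be replaced by the size of an arbitrary linear program, under the cryptographic assumptions of Angluin and Kharitonov [3]. They show that nondeterministic finite automata are not polynomially predictable with membership queries, and these automata are linear programs of width 1 with empty outputs. We also claim no polynomial bound in the size of a two-way transducer or an MSO formula.

(5) The degree of our polynomial comes from Ramsey's theorem and is very large, so the algorithm is not practical as it stands. We do not know the best dependence on r, or whether the conjectures can be made deterministic in polynomial time.
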